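# Tractable Expected Kernels Need Not Have Tractable Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel circuits allow expectations of kernels to be computed exactly. Those built by the usual closure rules also have a feature map that is itself a small circuit. We show that this property fails for general positive definite kernel circuits, in two ways. First, we construct a kernel on $n$ variables with a circuit of size $O(n)$ whose feature circuits all have size $2^{\Omega(n)}$. This is optimal up to the constant in the exponent. Second, we construct a $[0,1]$-valued kernel with a polynomial-size circuit that no feature circuit of size $2^{n^c}$ approximates uniformly with error below $1/2-o(1)$, for some $c>0$. This error is optimal, since a constant kernel achieves $1/2$. Both bounds are unconditional and allow negative parameters, exponentially many features and any vtree.

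## 1 Introduction

A positive definite kernel can be evaluated directly, or it can be replaced by a feature map whose inner products reproduce it. The second view underlies mean embeddings of distributions and random features [Rahimi and Recht, 2007]. A feature map always exists, but it need not be as simple as the kernel.

Li, Zeng, Vergari and Van den Broeck [2021] developed the first view for circuits. They introduced *kernel circuits* and showed that the expectation of such a kernel $k$ under compatible probabilistic circuits $p$ and $q$ takes $O(|p||q||k|)$ time. Their algorithm treats each pair $(p,q)$ separately. Their test for positive definiteness, which asks for positive weights and positive definite input units, is only a sufficient condition.

A natural way to improve both results is to compile the kernel into a *feature circuit*. Such a circuit certifies positive definiteness, and it lets each distribution be embedded once, independently of the others. Every kernel circuit that passes the above test can be compiled in this way at polynomial cost.

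In this paper we show that general kernel circuits cannot.

- **Exact compilation can have essentially the largest possible cost** (Theorem 4.1). A kernel defined by a fixed finite automaton needs feature circuits of size $2^{\Omega(n)}$.
- **Approximate compilation can have essentially the largest possible error** (Theorem 5.1). A Hamming kernel with input-dependent length scales is approximated no better by small feature circuits than by the constant $1/2$, up to a vanishing term.

Both kernels have nonnegative parameters, and the algorithm of Li et al. computes their expectations in polynomial time.

The closest earlier separations use diagonal matrices [De las Cuevas et al., 2013; Lee et al., 2015]. They give at best a stretched-exponential bound for exact features. They give no obstruction to constant uniform error, because bounded diagonal kernels can always be approximated at polynomial cost.

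## 2 Expected Kernels and Feature Maps

Let $\mathbf X=(X_1,\dots,X_n)$ be finite-valued variables with joint domain $\mathcal X$. A kernel $k:\mathcal X\times\mathcal X\to\mathbb R$ is *positive definite* if its matrix is positive semidefinite (PSD). We write $[E]$ for the indicator of a statement $E$, and $\|k\|_\infty$ for the largest absolute entry of $k$. The subscript $F$ denotes the Frobenius norm or inner product. The letter $C$ denotes absolute constants.

**Definition 2.1 (Expected Kernel).** For distributions $p,q$ on $\mathcal X$, let $M_k(p,q)=\mathbb E_{x\sim p,\,x'\sim q}\,k(x,x')$.

A map $\Phi$ from $\mathcal X$ to a Euclidean space has the *Gram kernel* $G(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Its mean embeddings satisfy

$$\max_{p,q}\big|M_k(p,q)-\langle\mathbb E_p\Phi,\mathbb E_q\Phi\rangle\big|=\|k-G\|_\infty .\tag{1}$$

The maximum is attained at point masses, which are probabilistic circuits on every vtree. Uniform error is therefore exactly the worst-case error of computing expected kernels through $\Phi$.

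## 3 Circuit Representation

**Definition 3.1 (Circuit).** A circuit is a directed acyclic graph of units with one output. An *input* unit is a real function of one variable. A *sum* unit forms a real linear combination of its inputs, and a *product* unit multiplies two inputs. The *scope* of a unit is the set of variables below it. The *size* $|f|$ is the number of edges. A circuit is *monotone* if its weights and input functions are nonnegative.

**Definition 3.2 (Structured-decomposability).** A *vtree* is a rooted binary tree whose leaves are the variables. A circuit follows a vtree if the inputs of each sum unit have equal scopes, and the inputs of each product unit have as scopes the leaf sets of two siblings. A circuit is *structured-decomposable* if it follows some vtree.

**Definition 3.3 (Kernel Circuit).** A kernel circuit (KC) is a structured-decomposable circuit over the pairs $(X_i,X_i')$ that encodes a symmetric kernel. It is *certified* if its weights are nonnegative and its input units are positive definite.

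Such a KC is kernel-compatible, in the sense of Li et al., with all probabilistic circuits on the same vtree.

**Definition 3.4 (Feature Circuit).** A feature circuit is a structured-decomposable circuit $\varphi(\mathbf X,\mathbf H)$, where $\mathbf H$ is any finite set of additional finite-valued variables. Its feature map is $\Phi(x)=\varphi(x,\cdot)$, and its kernel is
$$G_\varphi(x,x')=\sum_h\varphi(x,h)\,\varphi(x',h).$$

The vtree of $\varphi$ is arbitrary, and the number of features $h$ may be exponential in $|\varphi|$. Feature circuits subsume the test of Li et al.

**Proposition 3.5.** *Every certified KC $k$ equals $G_\varphi$ for a feature circuit of size polynomial in $|k|$ and the domain sizes of the variables.*

**Properties of feature circuits.** We use two standard facts. The first is all that our lower bounds need to know about circuits. The second is a version of the rescaling of Briët et al. [2015]. All propositions are proved in the Appendix.

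**Proposition 3.6.** *Let $\varphi$ be a feature circuit and let $\mathbf Y\subseteq\mathbf X$ have at least two elements. There is a partition $(\mathbf X_A,\mathbf X_B)$ of $\mathbf X$, with at least a third of $\mathbf Y$ on each side, such that*
$$\Phi(x)=\sum_{i=1}^r u_i(x_A)\otimes v_i(x_B)$$
*for some $r\le|\varphi|$ and vector-valued functions $u_i,v_i$.*

**Proposition 3.7.** *Let $\mathcal A,\mathcal B$ be compact sets of $r\times r$ PSD matrices with $\operatorname{tr}AB\le1$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Suppose the convex hull of $\mathcal B$ contains an invertible matrix. Then some invertible symmetric $W$ satisfies $\operatorname{tr}WAW\le1$ and $\operatorname{tr}W^{-1}BW^{-1}\le r$ for all $A\in\mathcal A$ and $B\in\mathcal B$.*

## 4 Exact Representation by Feature Circuits

**Theorem 4.1.** *For every $n$ there is a positive definite kernel $k$ on $n$ variables of constant domain size with the following properties. It has a monotone KC of size $O(n)$, and every feature circuit with $G_\varphi=k$ has size $2^{\Omega(n)}$.*

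Tabulating the square root of the kernel matrix gives a feature circuit of size $2^{O(n)}$, so the order of the exponent is optimal.

**Construction.** Let $S$ consist of the matrices
$$\begin{pmatrix}1&3\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\3&1\end{pmatrix}$$
and their inverses. By the ping-pong lemma, the two displayed matrices freely generate a group $\mathbb F$. Write $e$ for its identity, $|g|$ for word length, and $\mathbb F_j$ for the image of $\mathbb F$ modulo $3^j$.

Each variable $X_i$ holds a label in $\{A,B\}$ and a digit in $\{0,1,2\}^{2\times2}$. Suppose $n_A$ variables carry label $A$. Their digits, read in order with the least significant first, form the base-3 expansion of a matrix $a$ modulo $3^{n_A}$. The other digits form a matrix $b$ modulo $3^{n_B}$.

For $g\in\mathbb F$, let $x\cdot g$ be the assignment with the same labels as $x$ and with matrices $(ag,bg)$. Define

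$$k(x,x')=[x'=x]+\frac{1+\gamma}{4}\sum_{s\in S}[x'=x\cdot s].\tag{2}$$

**Proposition 4.2.** *There is an absolute constant $\gamma\in(0,1)$ such that, for every $n$, the eigenvalues of $k$ lie in $[\gamma^2,3]$. Moreover, $k$ has a monotone KC of size $O(n)$.*

The kernel is positive definite because the graph joining $x$ to $x\cdot s$ is far from bipartite. On the orbits we use, however, this graph is locally a tree, and trees are bipartite. A low-rank feature map turns out to inherit an inequality from this local structure.

Call $\alpha:\mathbb F\to\mathbb R^{r\times r}$ *of positive type* if the block matrix $(\alpha(g^{-1}h))_{g,h\in\mathbb F}$ is PSD.

**Proposition 4.3.** *Let $\alpha,\beta$ be of positive type and let $R$ be even. Suppose that $\sum_{|g|\le R}\|\alpha(g)\|_F^2$ and $\sum_{|g|\le R}\|\beta(g)\|_F^2$ are at most $K^2$. Then for $0<\rho<1$,*
$$\sum_{|g|\le R}(-\rho^2)^{|g|}\langle\alpha(g),\beta(g)\rangle_F\ \ge\ -3rK^2(R+1)^4\rho^{R/2}.$$

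*Proof of Theorem 4.1.* Suppose $G_\varphi=k$ and $n\ge18$. Apply Proposition 3.6 with $\mathbf Y=\mathbf X$. Fix the labels to agree with the resulting partition, so that $n_A,n_B\ge n/3$, and restrict to $a\in\mathbb F_{n_A}$ and $b\in\mathbb F_{n_B}$. Then
$$\Phi(a,b)=\sum_{i=1}^r u_i(a)\otimes v_i(b),\qquad r\le|\varphi|.$$
Take $r$ minimal, so that the functions $v_i$ are linearly independent.

Put $R=2\lfloor n/18\rfloor$. A word of length at most $R$ has entries of absolute value at most $4^R$, and $2\cdot4^R<3^{n/3}$. Distinct reduced words of length at most $R$ therefore remain distinct in $\mathbb F_{n_A}$ and in $\mathbb F_{n_B}$.

We first normalize the factors. Define linear maps $U_i\xi=\sum_a\xi_au_i(a)$ and $V_i\eta=\sum_b\eta_bv_i(b)$. For unit vectors $\xi,\eta$, let $A(\xi)$ and $B(\eta)$ be the Gram matrices of $(U_i\xi)_i$ and $(V_i\eta)_i$. Proposition 4.2 gives
$$\operatorname{tr}A(\xi)B(\eta)=\Big\|\sum_{a,b}\xi_a\eta_b\Phi(a,b)\Big\|^2\le3 .$$
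The average of $B(\eta)$ over the standard basis is invertible, by linear independence. Apply Proposition 3.7 to the matrices $A(\xi)/3$ and $B(\eta)$, and replace $(u,v)$ by $(Wu,W^{-1}v)$. This preserves $\Phi$ and ensures $\|U_i\|^2\le3$ and $\|V_i\|^2\le r$.

With $a$ and $b$ uniform, set
$$\alpha(g)_{ij}=\mathbb E_a\langle u_i(a),u_j(ag)\rangle,\qquad \beta(g)_{ij}=\mathbb E_b\langle v_i(b),v_j(bg)\rangle .$$
We have $\alpha(g^{-1}h)_{ij}=\mathbb E_a\langle u_i(ag),u_j(ah)\rangle$, so $\alpha$ is of positive type. The same holds for $\beta$.

The elements $ag$ with $|g|\le R$ are distinct. By Jensen's inequality,
$$\sum_{|g|\le R}\alpha(g)_{ij}^2\le\mathbb E_a\sum_{a'}(U_i^\top U_j)_{a,a'}^2\le\|U_i^\top U_j\|^2\le9 .$$
The corresponding bound for $\beta$ is $r^2$. We may therefore take $K=3r^2$.

Finally,
$$\langle\alpha(g),\beta(g)\rangle_F=\mathbb E_{a,b}\,k\big((a,b),(ag,bg)\big).$$
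By (2), this equals $1$ for $g=e$, equals $(1+\gamma)/4$ for the four generators, and vanishes for $2\le|g|\le R$. Choose $\rho^2=(1+\gamma/2)/(1+\gamma)$. The sum in Proposition 4.3 is then $-\gamma/2$, so
$$\gamma/2\le27\,r^5(R+1)^4\rho^{R/2}.$$
Since $\rho<1$ is an absolute constant, $r\ge2^{\Omega(n)}$. ∎

## 5 Approximation by Feature Circuits

For a fixed uniform error $\varepsilon$, two known methods produce small feature circuits.

- If $k$ is translation invariant on $\{0,1\}^n$ and bounded by $1$, then $O(n/\varepsilon^2)$ random Fourier features suffice [Rahimi and Recht, 2007].
- If the kernel matrix has bounded operator norm, then a constant-degree polynomial in it approximates its square root [De las Cuevas et al., 2013]. This covers bounded diagonal kernels and the kernel of Section 4.

The next kernel is block diagonal with translation invariant blocks, so it combines two easy cases. It nevertheless admits no useful approximation.

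**Theorem 5.1.** *For every sufficiently large odd $d$ there is a positive definite kernel $k$ on $n=\Theta(d^{19})$ variables, each with at most $n$ values. It takes values in $[0,1]$, satisfies $k(x,x)=1$, and has a monotone KC of size $O(n^3)$. There are distributions $\mu_1,\mu_0$ on $\mathcal X\times\mathcal X$ such that*
$$\mathbb E_{\mu_1}k-\mathbb E_{\mu_0}k\ge1-e^{-4d},\tag{3}$$
*whereas every feature circuit of size at most $2^{d/2}$ satisfies*
$$\mathbb E_{\mu_1}G_\varphi-\mathbb E_{\mu_0}G_\varphi\le\frac Cd\,\|G_\varphi\|_\infty .\tag{4}$$
*In particular, every such circuit has $\|k-G_\varphi\|_\infty\ge\frac12-O(1/d)$.*

**Construction.** Put $L=d^3$, $N=36d^{11}$ and $m=d^8$. There are $m$ blocks of variables. Each block contains $L$ *pointers* $\pi_i\in\{1,\dots,N\}$, a *table* of $N$ bits $b_u$, and a *switch* $t\in\{0,1\}$. For $z=(\pi,b)$, let
$$s(z)=\sum_{i=1}^Lb_{\pi_i},\qquad \theta(z)=\frac{4s(z)(L-s(z))}{L^2-1}.$$
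Since $L$ is odd and $s(z)$ is an integer, $0\le\theta(z)\le1$. Define

$$k(x,x')=\prod_{j=1}^m[z_j=z_j']\Big([t_j=t_j']+[t_j\ne t_j']\,\theta(z_j)\Big).\tag{5}$$

Each factor is a direct sum of PSD matrices $\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$. Hence $k$ is positive definite, has values in $[0,1]$, and has unit diagonal. Furthermore,
$$s(L-s)=\sum_{i\ne i'}\sum_{u\ne u'}[\pi_i=u][\pi_{i'}=u'][b_u=1][b_{u'}=0].$$
Each factor of (5) is thus a nonnegative combination of $O(L^2N^2)$ fully factorized terms. This gives a monotone KC of size $O(mL^2N^3)=O(n^3)$ on any vtree in which the blocks are subtrees.

**Remark.** This KC is almost certified. Its only input units that are not positive definite are the indicators $[t_j\ne t_j']$.

Let $\nu$ be the distribution of $z$ with uniformly random distinct pointers and an independent uniform table. For $i\in\{1,3\}$, let $\nu_i$ be $\nu$ conditioned on $|s-L/2|=i/2$.

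The function $1-\theta$ vanishes under $\nu_1$ and equals $8/(L^2-1)=\Theta(d^{-6})$ under $\nu_3$. A bounded function with a small PSD factorization cannot behave in this way.

**Proposition 5.2.** *Partition the variables of $z$ into two sides, each containing at least $N/3$ table bits. Let $f(z)=\operatorname{tr}A(z_A)B(z_B)$, where $A$ and $B$ are PSD matrices of order $r\le2^{d/2}$. If $f\le1$ everywhere, then*
$$\mathbb E_{\nu_3}f\le C\,\mathbb E_{\nu_1}f+Cd^{-8}.$$

Within one block this discrepancy is polynomially small. The product over blocks amplifies it to almost the full range of the kernel.

*Proof of Theorem 5.1.* Put each block into a random set $J$ independently with probability $1/d$. Independently draw $z_j\sim\nu_3$ for $j\in J$ and $z_j\sim\nu_1$ for $j\notin J$. Draw $t\in\{0,1\}^m$ uniformly. Both distributions output a pair $((z,t),(z,t'))$:

- under $\mu_1$, the vector $t'$ agrees with $t$ on $J$ and is drawn afresh elsewhere;
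- under $\mu_0$, all of $t'$ is drawn afresh.

On the support of $\mu_1$ we have $k=1$. On the other hand,
$$\mathbb E_{\mu_0}k=\Big(1-\frac{4}{d(L^2-1)}\Big)^m\le e^{-4d}.$$
This proves (3).

For (4), scale $\varphi$ so that $\|G_\varphi\|_\infty=1$. Expand its feature map in the switches:
$$\Phi(z,t)=\sum_{T\subseteq\{1,\dots,m\}}\Phi_T(z)\,(-1)^{\sum_{j\in T}t_j},\qquad f_j(z):=\sum_{T:\ \min T=j}\|\Phi_T(z)\|^2 .$$
Parseval's identity gives $\sum_jf_j(z)\le1$ for every $z$. Orthogonality of characters gives

$$\mathbb E_{\mu_1}G_\varphi-\mathbb E_{\mu_0}G_\varphi=\mathbb E\sum_{\emptyset\ne T\subseteq J}\|\Phi_T(z)\|^2\le\sum_{j=1}^m\mathbb E\big([j\in J]\,f_j(z)\big).\tag{6}$$

Fix $j$, and apply Proposition 3.6 with $\mathbf Y$ equal to the table of block $j$. Split each $T$ into $T_A$ and $T_B$ according to the sides of the switches. Then $\Phi_T=\sum_iu_{i,T_A}\otimes v_{i,T_B}$, where $u_{i,T_A}$ and $v_{i,T_B}$ are Fourier coefficients of $u_i$ and $v_i$.

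The condition $\min T=j$ constrains each switch separately, so the admissible pairs $(T_A,T_B)$ form a product set. It follows that $f_j=\operatorname{tr}AB$. Here $A$ is the sum of the Gram matrices of $(u_{i,T_A})_i$ over admissible $T_A$, and $B$ is defined likewise.

Proposition 5.2 therefore applies to $f_j$ as a function of $z_j$, for every value of the other blocks. The variable $z_j$ is independent of those blocks, and it is drawn from $\nu_1$ with probability at least $1/2$. Hence
$$\mathbb E\big([j\in J]\,f_j\big)\le\frac1d\big(2C\,\mathbb Ef_j+Cd^{-8}\big).$$
Summing over the $m=d^8$ blocks bounds (6) by $3C/d$, which proves (4).

Finally, suppose $\eta=\|k-G_\varphi\|_\infty\le1/2$. Then $\|G_\varphi\|_\infty\le3/2$, so (3) and (4) give $1-e^{-4d}-2\eta\le O(1/d)$. ∎

The distributions $\mu_1$ and $\mu_0$ do not depend on the vtree. Averaging (4) and using (1) therefore extends the bound to random features.

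**Corollary 5.3.** *Let $\varphi$ be a random feature circuit of size at most $2^{d/2}$, whose vtree may also be random. Suppose $\mathbb E\|G_\varphi\|_\infty\le\Lambda$, where $\Lambda\ge1$. For the kernel (5), there are point masses $p,q$ with*
$$\big|M_k(p,q)-\mathbb E_\varphi\langle\mathbb E_p\Phi,\mathbb E_q\Phi\rangle\big|\ge\tfrac12-O(\Lambda/d).$$

This error is a bias, so drawing more features does not reduce it.

## 6 Related Work

**Purifications and squared circuits.** On a linear vtree, a positive definite KC is an unnormalized matrix product density operator, and a local purification of it is a feature circuit. De las Cuevas et al. [2013] showed that constant bond dimension does not bound the purification rank. In their example, that rank grows at most linearly with the number of sites. The proof of Theorem 4.1 raises this to exponential growth, even with bounded condition number. Complex parameters change the rank by at most a factor of two. Related separations for probabilistic models appear in Glasser et al. [2019] and Loconte et al. [2025].

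**Efficient feature maps.** Shin et al. [2025] use locally purified tensors to obtain kernels that can be both evaluated and verified efficiently. Gil-Fuster et al. [2023] ask whether efficient quantum kernels have efficient embeddings. We answer the analogous question for structured-decomposable circuits and make no claim about quantum circuits.

**Techniques.** Section 4 is inspired by the separation of tensor norms due to Junge and Pisier [1995] and by its expander version due to Valette [1997]. It uses the free-group estimates of Haagerup [1979] and the girth argument of Margulis [1982].

Section 5 builds on Lee et al. [2015], who derived a $2^{\Omega(n^{2/13})}$ lower bound on PSD rank from the knapsack theorem of Grigoriev [2001]. The function $1-\theta$ is a rescaling of their hard function. Step 2 of Lemma A.1 adapts their degree reduction, and Step 1 follows the polynomial method of Razborov [2003] and Sherstov [2011]. What Section 5 adds is the ratio inequality of Proposition 5.2 and its amplification to the optimal uniform error.

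## 7 Conclusion

Tractable expected kernels cannot in general be reduced to feature circuits. An exact reduction can cost $2^{\Omega(n)}$, and an approximate reduction of polynomial size can be essentially uninformative. By Proposition 3.5, the same obstacles apply to rewriting a KC so that it passes the test of Li et al.

Our bounds concern structured-decomposable feature maps, not arbitrary algorithms. We have not optimized the exponent $19$. We also do not know whether a single kernel can force size $2^{\Omega(n)}$ at constant error.

## A Proofs

Besides textbook facts, we use two published results.

**Expansion** [Bourgain and Varjú, 2012]. *If a finite symmetric subset of $SL_2(\mathbb Z)$ generates a Zariski-dense subgroup, then the corresponding Cayley graphs of the images of that subgroup modulo $q$ have a spectral gap bounded below uniformly in $q$.*

**Knapsack positivity** [Grigoriev, 2001]. *For $g:\{0,1\}^\ell\to\mathbb R$, let $P_g$ be the polynomial of degree at most $\ell$ whose value at $w\in\{0,\dots,\ell\}$ is the average of $g$ over strings of weight $w$. If $\deg g\le d$ and $d<c<\ell-d$, then $P_{g^2}(c)\ge0$.*

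### Proof of Proposition 3.5

Collapse chains of sum units, at polynomial cost. The units at each vtree node $v$ then form one layer of product or input units followed by one layer of sum units.

Add a variable $H_v$ that ranges over the edges entering this sum layer. Multiply the input along edge $\iota$ by $[H_v=\iota]$, and replace the weight of that edge by its square root. Factor each input unit as $\sum_h\psi(x_i,h)\psi(x_i',h)$, and replace it by a table for $\psi$, using one new variable for each $i$.

Distinct edges into a sum unit now carry orthogonal features, and product units form tensor products of features. By induction, each unit of $k$ is the Gram kernel of its replacement. ∎

### Proof of Proposition 3.6

Descend the vtree from the root, always moving to a child with the most variables of $\mathbf Y$. Stop at the first node $v$ containing at most $2|\mathbf Y|/3$ of them. It contains at least $|\mathbf Y|/3$.

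By induction, every unit whose scope contains that of $v$ is a linear combination of the units with exactly that scope, with coefficients depending only on variables outside $v$. There are at most $|\varphi|$ units with that scope. Treating the variables of $\mathbf H$ on each side as vector indices gives the decomposition. ∎

### Proof of Proposition 3.7

Let $\bar B$ maximize the determinant over the convex hull of $\mathcal B$. The derivative of $\log\det$ at $\bar B$ in the direction $B-\bar B$ is nonpositive, so $\operatorname{tr}\bar B^{-1}B\le r$. Also $\operatorname{tr}A\bar B\le1$ by linearity. Take $W=\bar B^{1/2}$. ∎

### Proof of Proposition 4.2

The generators are congruent to the identity modulo $3$, so $\mathbb F_n$ is a $3$-group. The even-length words form a subgroup of index two in $\mathbb F$, generated by $S\cdot S$. Its image is all of $\mathbb F_n$, because $\mathbb F_n$ has odd order. It is Zariski dense in $SL_2$, because it is a nonabelian free group.

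Let $P$ be the operator on $\mathbb R^{\mathbb F_n}$ that averages over right multiplication by $S$. The expansion theorem, applied to $S\cdot S$, gives an absolute $\gamma\in(0,1)$ with $P^2\preceq(1-\gamma)^2I$ on the orthogonal complement of the constants. So the spectrum of $P$ lies in $[-(1-\gamma),1]$.

The action on $\mathcal X$ factors through $\mathbb F_n$, and each orbit is a quotient of the regular action. Hence the eigenvalues of $k$ are among those of $I+(1+\gamma)P$, which lie in $[\gamma^2,3]$.

For fixed $s$, a deterministic automaton checks $x'=x\cdot s$ by reading the pairs $(x_i,x_i')$ in order. It checks that the labels agree, and it keeps one carry matrix for each label. A digit times $s$ has entries in $[-6,8]$, so all carries stay in $[-4,4]$. The automaton therefore has a constant number of states. Unrolling the automata for the five terms of (2) gives a monotone KC of size $O(n)$. ∎

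### Proof of Proposition 4.3

Let $\mathcal T_\alpha$ be the operator on $\ell^2(\mathbb F;\mathbb R^r)$ whose $(g,h)$ block is $\rho^{|g^{-1}h|}\alpha(g^{-1}h)$ when $|g^{-1}h|\le R$, and zero otherwise. We first show that

$$\mathcal T_\alpha\succeq-\delta I,\qquad\delta:=(R+1)^2\rho^{R/2}K.\tag{7}$$

Orient the Cayley tree of $\mathbb F$ toward a fixed end, and let $g_i$ be the $i$-th ancestor of $g$. Say that $(g,h)$ has *type* $(i,j)$ if its first common ancestor is $g_i=h_j$. In that case $|g^{-1}h|=i+j$. Define vectors in $\ell^2(\mathbb F)$ by
$$\zeta_g=\sqrt{1-\rho^2}\sum_{l=0}^{R/2}\rho^l\,\mathbf 1_{g_l}.$$
For a pair of type $(i,j)$,
$$\langle\zeta_g,\zeta_h\rangle=\begin{cases}\rho^{i+j}\big(1-\rho^{R+2-2\max(i,j)}\big)&\text{if }\max(i,j)\le R/2,\\0&\text{otherwise.}\end{cases}$$
This vanishes when $i+j>R$, and it always differs from $\rho^{i+j}$ by at most $\rho^{R/2}$.

The operator with blocks $\langle\zeta_g,\zeta_h\rangle\,\alpha(g^{-1}h)$ is PSD by the Schur product theorem. It differs from $\mathcal T_\alpha$ by $\sum_{i+j\le R}c_{ij}\mathcal T_{ij}$ with $|c_{ij}|\le\rho^{R/2}$. Here $\mathcal T_{ij}$ has block $\alpha(g^{-1}h)$ on pairs of type $(i,j)$ and is zero elsewhere.

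The operator $\mathcal T_{ij}$ is a direct sum over the common ancestor $o$, since both the row and the column determine $o$. Within one summand, $g^{-1}h$ determines $(g,h)$, because the first $i$ letters of its reduced word spell $g^{-1}o$. Each summand therefore has Frobenius norm at most $K$. So $\|\mathcal T_{ij}\|\le K$, and (7) follows.

The function $\beta'(g)=(-1)^{|g|}\beta(g)$ is also of positive type, since $(-1)^{|g|}$ is a character of $\mathbb F$. Thus $Y=\mathcal T_\alpha+\delta I$ and $Y'=\mathcal T_{\beta'}+\delta I$ are PSD and commute with left translations.

On bounded operators that commute with left translations, the trace of the $(e,e)$ block is a positive tracial functional $\tau$. Therefore
$$0\le\tau(Y^{1/2}Y'Y^{1/2})=\tau(YY')=\sum_{|g|\le R}(-\rho^2)^{|g|}\langle\alpha(g),\beta(g)\rangle_F+\delta\operatorname{tr}\big(\alpha(e)+\beta(e)\big)+r\delta^2 .$$
The last two terms total at most $2\sqrt rK\delta+r\delta^2\le3rK^2(R+1)^4\rho^{R/2}$. ∎

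### Proof of Proposition 5.2

We first treat the case in which one side holds the pointers and the other holds the table. Throughout, $d$ is sufficiently large, $|y|$ is the weight of a string, and $\mathbb E(f;E)$ means $\mathbb E(f\cdot[E])$.

**Lemma A.1.** *Let $L/8\le\ell\le L$, $N'\ge11d^{11}$ and $r\le2^{d/2}$. Let $c\in[\ell/3,2\ell/3]$ satisfy $c-\frac12\in\mathbb Z$. Let $\pi$ be a uniform injection from $\{1,\dots,\ell\}$ to $\{1,\dots,N'\}$, let $b\in\{0,1\}^{N'}$ be uniform and independent, and put $y=(b_{\pi_i})_i$. Suppose $f=\operatorname{tr}A(\pi)B(b)\le1$ everywhere, with $A$ and $B$ PSD of order $r$. Then*
$$\mathbb E\big(f;\,|y|=c\pm\tfrac32\big)\le C\,\mathbb E\big(f;\,|y|=c\pm\tfrac12\big)+Cd^{-8}L^{-1/2}.$$

*Proof.* Put $\varepsilon=d^{-10}$. Define
$$D(y)=\frac{\sin\big(\boldsymbol\pi(|y|-c)\big)}{\boldsymbol\pi(|y|-c)},\qquad\omega(u)=2^{-\ell}\binom\ell u,$$
where $\boldsymbol\pi=3.14\ldots$ and the binomial coefficient is extended to real $u$ by the gamma function. Note that $|D|\le1$.

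By the reflection formula, the Lagrange basis polynomial for the node $w\in\{0,\dots,\ell\}$ takes at $c$ the value
$$\frac{\omega(w)}{\omega(c)}\cdot\frac{\sin(\boldsymbol\pi(w-c))}{\boldsymbol\pi(w-c)}.$$
Hence every $g:\{0,1\}^\ell\to\mathbb R$ satisfies

$$\mathbb E_y\,D(y)g(y)=\omega(c)P_g(c).\tag{8}$$

In particular, knapsack positivity gives $\mathbb E\,Dg^2\ge0$ whenever $\deg g\le d$.

Compress all matrices to the span of the ranges of the $B(b)$. By Proposition 3.7, we may then assume $\operatorname{tr}A\le1$ and $\operatorname{tr}B\le r$.

*Step 1: the conditional mean is close to a low-degree polynomial.* Let $g(y)=\mathbb E(f\mid y)$. Its Fourier coefficients are
$$\hat g(T)=\mathbb E_\pi\operatorname{tr}A(\pi)\hat B(\pi(T)).$$
The set $\pi(T)$ is uniform among sets of size $|T|$. Cauchy–Schwarz and Parseval therefore give $|\hat g(T)|\le r\binom{N'}{|T|}^{-1/2}$. Let $g_0$ be the part of $g$ of degree at most $d$. Then

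$$\|g-g_0\|_\infty\le r\sum_{j=d+1}^{\ell}\binom\ell j\binom{N'}j^{-1/2}\le r\sum_{j>d}\Big(\frac{e\ell}{\sqrt{jN'}}\Big)^j\le r2^{-d}\le\varepsilon.\tag{9}$$

*Step 2: $\mathbb E\,Df\ge-6\varepsilon$.* Let $\Sigma=\mathbb EA+I/r$. Replace $A$ by $\Sigma^{-1/2}A\Sigma^{-1/2}$ and $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$. This preserves $f$ and ensures
$$\mathbb EA\preceq I,\qquad A\preceq rI,\qquad\operatorname{tr}B\le2 .$$
Set $Z(b)=\mathbb E_\pi D(y)A(\pi)$. Then $-I\preceq Z\preceq I$, the entries of $Z$ have degree at most $\ell$ in $b$, and $\mathbb E\,Df=\mathbb E_b\operatorname{tr}ZB$.

Let $\psi(\lambda)$ be the Chebyshev polynomial of degree $d^6$ evaluated at $1-\varepsilon-\lambda$. We have $|\psi|\le1$ on $[-\varepsilon,1]$. For $\lambda\le-2\varepsilon$, we have
$$\psi(\lambda)\ge\tfrac12(1+\sqrt\varepsilon)^{d^6}\ge2^{d-1}.$$
The matrix $Q(b)=\psi(Z(b))$ has entries of degree at most $\ell d^6$.

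Given $\pi$, write $Q=Q_0+Q_1$, where $Q_1$ collects the Fourier terms that involve more than $d$ bits in the image of $\pi$. Any fixed term belongs to $Q_1$ with probability at most
$$\binom\ell d\Big(\frac{\ell d^6}{N'}\Big)^d\le\Big(\frac{e\,d^{11}}{N'}\Big)^d\le4^{-d}.$$
By Parseval, $\mathbb E\|Q_1\|_F^2\le4^{-d}\,\mathbb E\|Q\|_F^2$ and $\mathbb E\|Q_0\|_F^2\le\mathbb E\|Q\|_F^2$.

Fix $\pi$ and the bits outside its image. The entries of $A^{1/2}Q_0$ then have degree at most $d$ in $y$, so $\mathbb E\,D\|A^{1/2}Q_0\|_F^2\ge0$. Moreover,
$$\Big|\|A^{1/2}Q\|_F^2-\|A^{1/2}Q_0\|_F^2\Big|\le r\,\|Q_1\|_F\,\|Q+Q_0\|_F .$$
Cauchy–Schwarz now gives
$$\mathbb E\operatorname{tr}ZQ^2=\mathbb E\,D\|A^{1/2}Q\|_F^2\ge-2r2^{-d}\,\mathbb E\|Q\|_F^2\ge-\varepsilon\,\mathbb E\operatorname{tr}Q^2 .$$
Equivalently, $\mathbb E\operatorname{tr}(Z+\varepsilon I)\psi(Z)^2\ge0$.

Each eigenvalue of $Z$ contributes at most $2$ to this trace. An eigenvalue that is at most $-2\varepsilon$ contributes at most $-\varepsilon4^{d-1}$. Therefore
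$$\Pr\big(\lambda_{\min}(Z)\le-2\varepsilon\big)\le8r4^{-d}/\varepsilon\le\varepsilon .$$
On this event $\operatorname{tr}ZB\ge-2$, and outside it $\operatorname{tr}ZB\ge-4\varepsilon$. Hence $\mathbb E\,Df\ge-6\varepsilon$.

*Step 3: interpolation.* Let $P=P_{g_0}$, which has degree at most $d$. Equations (8) and (9), together with Step 2, give $\omega(c)P(c)\ge-7\varepsilon$.

By (9), $|P|\le2$ on $\{0,\dots,\ell\}$. Let $\|P\|$ be its maximum absolute value on $[0,\ell]$. Markov's inequality for polynomials gives $\|P\|\le2+(d^2/\ell)\|P\|$, so $\|P\|\le4$. Four applications of Bernstein's inequality on nested intervals give $|P''''|=O((d/\ell)^4)=O(d^{-8})$ on $[\ell/4,3\ell/4]$. Taylor expansion at $c$ now yields
$$P(c-\tfrac32)+P(c+\tfrac32)=9\big(P(c-\tfrac12)+P(c+\tfrac12)\big)-16P(c)+O(d^{-8}).$$

Multiply this identity by $\omega(c)=O(L^{-1/2})$ and use $\omega(c)P(c)\ge-7\varepsilon$. At each of the four integer nodes $w$, inequality (9) shows that $P(w)$ is within $\varepsilon$ of the nonnegative number $\mathbb E(f\mid|y|=w)$. Also $\omega(w)/\omega(c)=\Theta(1)$ at these nodes, since $c\in[\ell/3,2\ell/3]$. Because $\Pr(|y|=w)=\omega(w)$ and $\varepsilon\le d^{-8}L^{-1/2}$, the lemma follows. ∎

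We return to Proposition 5.2. By symmetry, assume side $A$ holds at least $L/2$ pointers. Draw $z\sim\nu$, and define:

- $\mathcal I$, the set of pointers on side $A$ whose targets lie on side $B$;
- $\mathcal W$, the set of table bits on side $B$ that no pointer outside $\mathcal I$ targets.

Then $|\mathcal W|\ge N/3-L\ge11d^{11}$.

Condition on $\mathcal I$, on the pointers outside $\mathcal I$, and on the bits outside $\mathcal W$. The remaining pointers form a uniform injection into $\mathcal W$, and the bits in $\mathcal W$ are uniform and independent of them. The matrix $A$ depends only on the former, and $B$ only on the latter.

Let $\ell=|\mathcal I|$. Let $s_0$ be the contribution to $s$ of the pointers outside $\mathcal I$, and put $c=L/2-s_0$. Then $s-L/2=|y|-c$ in the notation of Lemma A.1.

The variable $\ell$ is hypergeometric with mean at least $L/6$. Given the pointers, $s_0$ is binomial with parameters $L-\ell$ and $1/2$. By Hoeffding's inequalities, except with probability $e^{-\Omega(L)}$,
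$$\ell\ge L/8\qquad\text{and}\qquad|c-\ell/2|\le L/48\le\ell/6 .$$
Lemma A.1 applies whenever these conditions hold. Averaging over the conditioning, and using $f\le1$ on the exceptional event, gives
$$\mathbb E_\nu\big(f;\,|s-L/2|=\tfrac32\big)\le C\,\mathbb E_\nu\big(f;\,|s-L/2|=\tfrac12\big)+Cd^{-8}L^{-1/2}.$$
Under $\nu$, the variable $s$ is binomial with parameters $L$ and $1/2$, so both events have probability $\Theta(L^{-1/2})$. Dividing by these probabilities proves the proposition. ∎
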